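# FINDING A STATIONARY POINT OF WHITENED MULTIVIEW CANONICAL CORRELATION ANALYSIS IS PLS-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of finding any $\epsilon$-stationary point of multiview canonical correlation analysis. The views are whitened, their number is part of the input, and the data and $\epsilon$ are written in binary. We prove that the problem is PLS-complete, even without a sparsity term and with all views of a fixed even size $d\ge 8$. For these sizes, finding a point within distance one of a stationary point is also PLS-hard. Without the sparsity term and with all sizes odd, the problem lies in PLS $\cap$ PPADS. For each fixed odd $d\ge21$ it is CLS-hard, and one additional view of size two makes it PLS-complete. The hard instances contain exponentially small correlations.

*Mathematics subject classification:* 90C30, 68Q17, 65F15.

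*Key words:* Equality constrained optimization, Multivariate eigenvalue problem, Stationary point, PLS-completeness.

## 1. Introduction

We are concerned with the multiview canonical correlation analysis (MCCA) problem

$$\begin{aligned}&\min_x\ \psi(x):=-x^\top\Sigma x+\Upsilon\|x\|_1\\ &\text{s.t.}\quad x_i^\top\Sigma_{ii}x_i=1,\quad i=1,\dots,m,\end{aligned}\tag{1.1}$$

where $x_i\in\mathbb R^{n_i}$, $n=\sum_i n_i$, $\Sigma=(\Sigma_{ij})$ is positive definite and $\Upsilon\ge0$. We take the views to be whitened, that is, $\Sigma_{ii}=I$. For $\Upsilon=0$, the KKT conditions form the multivariate eigenvalue problem

$$\sum_j\Sigma_{ij}x_j=\lambda_ix_i,\qquad \|x_i\|=1,\qquad i=1,\dots,m.\tag{1.2}$$

This problem goes back to Hotelling [13] and Horst [12]. Chu and Watterson [4] count its solutions and analyze a power method, and Zhang *et al.* [20] develop a Lanczos-type iteration. For $\Upsilon=0$, global minimization is NP-hard [18], although it takes polynomial time for fixed $m$ [3].

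Wei and Yang [19] propose an SQP-type proximal gradient method (SQP-PG) for composite problems with equality constraints, and (1.1) is one of their applications. They prove that $O(\epsilon^{-2})$ iterations give an $\epsilon$-stationary point, and that convergence is eventually linear under a second-order condition. This raises the question of whether some method reaches an $\epsilon$-stationary point in time polynomial in the input length and $\log(1/\epsilon)$. Problem (1.1) with $\Upsilon=0$ is a favorable test: all functions are quadratic, the constraint gradients are orthogonal, and saddle points and maximizers count as answers.

Existing hardness results fall into three groups.

- *Convex feasible sets.* Fearnley *et al.* show that finding a KKT point is CLS-complete for smooth functions on a square [7] and for quadratic functions on a box [8]; see also [1, 5]. In [8], optimization over spheres is named as a class outside the scope of that result.
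- *Unconstrained problems.* Hollender and Zampetakis [11] prove PLS-completeness for general smooth objectives given by programs.
- *Stronger solution concepts.* The complexity of avoiding strict saddle points is studied in [16].

These results do not transfer directly to (1.2). For example, parametrizing a box by cosines makes every vertex stationary. More generally, each auxiliary sphere has both a maximizing and a minimizing position, so a reduction must work for exponentially many combinations of positions.

We construct such a reduction. With the data and $\epsilon$ in binary, $m$ unrestricted and $\Upsilon=0$, our results are as follows.

1. If all views have a fixed even size $d\ge8$, finding an $\epsilon$-stationary point is PLS-complete. Finding a point within distance one of a solution of (1.2) is PLS-hard.
2. If all views have a fixed odd size $d\ge21$, the problem is CLS-hard. It becomes PLS-complete when one view of size two is added.
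3. If all sizes are odd, the problem lies in PLS $\cap$ PPADS.

Thus the question has a negative answer unless every PLS problem is solvable in polynomial time. Unless PLS $\subseteq$ PPADS, the difficulty also depends on parity. The sizes are all odd exactly when the feasible set has nonzero Euler characteristic. To our knowledge, no hardness result was known for finding an arbitrary solution of (1.2).

Several ideas are borrowed. The function in Lemma 3.1 adapts the labyrinth constructions of [7, 11]. Circuit gates with decreasing weights appear in [1, 8]. Producing a cubic interaction by perturbation is in the spirit of [15]. The new ingredients are auxiliary spheres that have the same effect at *both* of their critical points.

The remainder of the paper has four sections. Section 2 fixes the notation and gives two perturbation lemmas. Section 3 describes the reduction, Section 4 proves the main theorems, and Section 5 lists open questions.

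## 2. Notation and Preliminaries

The symbol $\Omega$ denotes a product of unit spheres, called *blocks*. A block in $\mathbb R^k$ has *size* $k$. The projection of $\nabla F$ onto the tangent space is $\operatorname{grad}F$, and a point is *$\epsilon$-critical* if $\|\operatorname{grad}F\|\le\epsilon$ there. The letter $C$ and the symbol $O(\cdot)$ involve constants depending at most on the fixed integer $d$.

A number is *moderate* if its absolute value is at most $2^{p(\ell)}$, where $p$ is a fixed polynomial and $\ell$ is the bit length of the data and of the parameters already chosen. We write $a\lesssim b$ if $a$ is at most a moderate multiple of $b$. The multiple never depends on a parameter that is still to be chosen. A *small* parameter is a negative power of two of polynomial bit length. The reduction makes a bounded number of successive choices of this kind. Explicit polynomials always have bounded degree and moderate coefficients.

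**Definition 2.1.** *For a feasible $x$, let $V(x)$ solve*

$$\min_V\ -2\langle\Sigma x,V\rangle+\tfrac12\|V\|^2+\Upsilon\|x+V\|_1\quad\text{s.t.}\quad\langle x_i,V_i\rangle=0,\quad i=1,\dots,m.$$

*The search problem* MCCA *takes rational $\Sigma\succ0$ with $\Sigma_{ii}=I$, $\Upsilon\ge0$ and $\epsilon>0$, and asks for a rational feasible $x$ with $\|V(x)\|\le\epsilon$.*

This is [19, Definition 4.1] at feasible points, with the identity metric. For $\Upsilon=0$ we have $V=-\operatorname{grad}\psi$. Stereographic projection rounds any point of a sphere to a nearby rational point of that sphere in polynomial time.

We use the classes PLS [14] and CLS $=$ PLS $\cap$ PPAD [7]. The class PPADS [2] consists of the problems reducible to the following task: given successor and predecessor circuits for a directed graph with in- and out-degrees at most one, together with one source, find a sink. Relative to an oracle, PLS is not contained in PPADS [10].

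**Proposition 2.1** ([17, 7]).

(i) *The following problem,* ITER, *is PLS-complete. Given a Boolean circuit computing a map $S$ of $\{0,\dots,N-1\}$ into itself with $S(0)>0$, find $p$ with $S(p)>p$ and $S(S(p))\le S(p)$.*

(ii) *Let $Q=[0,1]^2$. Given $\epsilon$, $L$ and polynomial-time evaluators for a function $\varphi$ and its gradient, promised to be $L$-Lipschitz on $Q$, it is CLS-hard to find $y\in Q$ with $\operatorname{dist}(-\nabla\varphi(y),N_Q(y))\le\epsilon$. Here $N_Q$ is the normal cone.*

The first lemma restricts a problem to the critical set of a dominant term.

**Lemma 2.1.** *Let $E,H$ be polynomials on $\Omega$, and let $\iota_\sigma:\Omega_\sigma\to\Omega$ be smooth maps with moderate first derivatives. Suppose that $\operatorname{grad}E$ vanishes on their images, and that each $X\in\Omega$ admits $\sigma,x$ with*

$$\|X-\iota_\sigma(x)\|\lesssim\|\operatorname{grad}E(X)\|.\tag{2.1}$$

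*If $0<\delta\le1$ and $X$ is $\delta^2$-critical for $E+\delta H$, then this pair satisfies*

$$\|X-\iota_\sigma(x)\|\lesssim\delta,\qquad\|\operatorname{grad}(H\circ\iota_\sigma)(x)\|\lesssim\delta.$$

*Proof.* Since $\|\operatorname{grad}E(X)\|\lesssim\delta$, the first bound follows from (2.1). Put $\bar X=\iota_\sigma(x)$ and $W=D\iota_\sigma(x)[\xi]$ for a unit tangent vector $\xi$. The Riemannian Hessian of $E$ at $\bar X$ is symmetric. It annihilates $W$, because $\operatorname{grad}E$ vanishes along $\iota_\sigma$. The normal component of $X-\bar X$ is $O(\|X-\bar X\|^2)$, so Taylor's theorem gives $|\langle\operatorname{grad}E(X),W\rangle|\lesssim\delta^2$. Hence $|\langle\operatorname{grad}H(X),W\rangle|\lesssim\delta$, and the same bound holds at $\bar X$. □

**Definition 2.2.** *A function $\Gamma$ on a sphere is* simple *if its only critical points are a nondegenerate maximizer $y^+$ and a nondegenerate minimizer $y^-$, and $\min_\pm\|y-y^\pm\|\le C\|\operatorname{grad}\Gamma(y)\|$ for all $y$.*

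Consider a fixed function whose only critical points are two nondegenerate ones. By compactness and the inverse function theorem, it is simple, and so are its sufficiently small $C^2$ perturbations, with a uniform constant.

**Lemma 2.2.** *Let $G(x,y)=G_0(x)+\sum_jc_j\Gamma_j(x,y_j)$ be a polynomial, where the $y_j$ are distinct blocks and $c_j,1/c_j$ are moderate. Suppose each $\Gamma_j(x,\cdot)$ is simple, with critical values $W_j^\pm(x)$. If $(x,y)$ is $\epsilon$-critical for $G$, then for some signs $\sigma_j$,*

$$\Big\|\operatorname{grad}\Big(G_0+\sum_jc_jW_j^{\sigma_j}\Big)(x)\Big\|\lesssim\epsilon.$$

*Proof.* Simplicity gives $\|y_j-y_j^{\sigma_j}(x)\|\lesssim\epsilon$ for suitable signs. By the chain rule, $\operatorname{grad}W_j^\pm(x)=\operatorname{grad}_x\Gamma_j(x,y_j^\pm(x))$. The claim follows from the Lipschitz continuity of $\operatorname{grad}_xG$. □

## 3. Description of the Reduction

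A *flexible block of type $k$* stands for either $S^k\subset\mathbb R^{k+1}$ or its equator $S^{k-1}$, on which the last coordinate vanishes. Our functions and tolerances do not depend on these choices, and each statement is asserted for all of them. A block of type 2 has coordinates $(u,v,w)$.

The reduction has two modes. In the *circle mode*, every block of type 2 is taken to be a circle. In the *flexible mode*, the choices remain open.

We use the functions

$$r(t)=\max\{t,0\}^2,\qquad s(t)=2r(t)-4r(t-\tfrac12)+2r(t-1),\qquad\vartheta(t)=\tfrac12(3t-t^3).$$

The function $s$ equals $0$ for $t\le0$ and $1$ for $t\ge1$, and $0\le s'\le2$.

### 3.1. Functions whose critical points all encode solutions

Call $F$ *admissible* if it has the following properties:

- it depends on $k\le6$ coordinates, each among the first two of its block;
- $F$, $\nabla F$ and the Lipschitz constant of $\nabla F$ are moderate on $[-2,2]^k$;
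- its values can be approximated to $b$ bits in time polynomial in $b$ and the input length.

**Lemma 3.1.** *From an instance of* ITER *one can construct in polynomial time a tolerance $\epsilon$ and an admissible $F$ on the product of a circle and a block of type 2, with the following property. Put $T=3+3N^2$ and parametrize the circle by $c=e^{2\pi it/T}$, $t\in[0,T]$. Every $\epsilon$-critical point has $t\in[4+3Np,\,5+3Np]$ for a solution $p$.*

*Proof.* We divide the proof into three parts.

Part (I). Let $B(y)=r(1-4y^2)$. For a finite $U\subset\mathbb Z$, put $\chi_U(y)=\prod_{j\in U}(1-B(y-j))$. We build a function $\chi(t,y)$ in stages $t\in[k,k+1]$, writing $a=s(t-k)$. To *interpolate* from $\chi_0$ to $\chi_1$ means to use $(1-a)\chi_0+a\chi_1$. There are three moves.

- An *insertion* interpolates from $\chi_U$ to $\chi_{U'}$, where $U\subseteq U'$. Idle stages are included.
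- A *merger* applies when $j,j+1\in U$, and takes two stages. With $U'=U\setminus\{j\}$, the first stage uses $(1-B(y-j-a))\chi_{U'}(y)$. The second interpolates from the result to $\chi_{U'}$.
- A *deletion* interpolates from $\chi_U$ to $\chi_{U\setminus\{p\}}$.

We claim that insertions and mergers satisfy

$$\partial_a\chi\le\max\{|\partial_y\chi|,\ |\partial_y\chi|^{1/2}\}.\tag{3.1}$$

In an insertion, $\partial_a\chi\le0$. In the first stage of a merger, $\partial_a\chi>0$ requires $j+a-\frac12<y<j+a$. Both factors are nonincreasing in $y$ there, so $\partial_a\chi\le|\partial_y\chi|$.

In the second stage only $|y-j-1|\le\frac12$ matters. Put $b=B(y-j-1)$ and $q=4(y-j-1)^2$. Then $\partial_a\chi=b(1-b)$ and $|\partial_y\chi|\ge(1-b)|b'|$. Moreover,

$$b^2(1-b)=(1-q)^4q(2-q)\le8\sqrt q\,(1-q)=|b'|.$$

This proves (3.1).

Part (II). Let $A_p=\{q\ge p:S(q)>q\}$, so that $0\in A_0$ and $A_N=\emptyset$. Start with $U=\emptyset$. Insert $0$ on $[0,1]$, stay idle on $[1,2]$, and insert the rest of $A_0$ on $[2,3]$.

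Next come rounds $p=0,\dots,N-1$. Each has slots $j=0,\dots,N-1$ of three stages each. Round $p$ changes $A_p$ into $A_{p+1}$ as follows, with all unspecified stages idle.

- If $S(p)\le p$, nothing is done.
- If $p$ is a solution, delete $p$ in the second stage of the round.
- Otherwise $S(p)\in A_{p+1}$. For $p\le j<S(p)$, slot $j$ changes $A_{p+1}\cup\{j\}$ into $A_{p+1}\cup\{j+1\}$. It inserts $j+1$ and then, if $j\notin A_{p+1}$, merges $j$ into $j+1$.

Evaluating $\chi(t,y)$ takes a bounded number of evaluations of $S$. Define

$$J(t)=1+Ts(t-1),\qquad\Psi(t,y)=-t+J(t)\chi(t,y).$$

At $t=0$ and $t=T$ we have $\Psi=1$ and $\partial_t\Psi=-1$. Thus $\Psi$ extends $T$-periodically with a Lipschitz gradient, and $|\Psi|+\|\nabla\Psi\|=O(T)$.

Part (III). For small $\rho$, set $\epsilon=\rho^4$ and

$$F=u-\rho^3u\,s(4|c|^2-1)\,\Psi(t,v/\rho^2),$$

where $t$ is determined by the argument of $c$. The cutoff equals one on the circle, and $F$ is admissible.

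Since $F-u=O(T^2\rho)$ in $C^1$, an $\epsilon$-critical point has $|u|\ge0.9$. Use $(t,v,w)$ as local coordinates, omitting $w$ for a circle, and put $y=v/\rho^2$. The derivatives in $t$ and $v$ give

$$|\partial_t\Psi|\le C\rho,\qquad|a_1\rho y+a_2J\,\partial_y\chi|\le C\rho^3,\tag{3.2}$$

where $a_1=(1-\rho^3\Psi)/|u|$ and $a_2=|u|$ lie in $[\frac12,2]$. Since $\partial_y\chi=0$ for $|y|\ge N$, it follows that $|y|<N$ and $|\partial_y\chi|\le CN\rho$.

Suppose $t\in[1,2]$. Then $\chi=1-B(y)$ and $y\,\partial_y\chi\ge0$. Hence $|y|\le C\rho^2$ and $\partial_t\Psi=-1+J'\chi<-\frac12$. In any other insertion or merger, (3.1) gives $\partial_t\Psi\le-1+CT\sqrt{N\rho}<-\frac12$. Both cases contradict (3.2), so $t$ lies in a deletion stage. □

The next construction does not require any block to be a circle. For an instance of Proposition 2.1(ii), put

$$g(x)=\max_{y\in Q}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2-\frac{\varphi(y)}{2L}\Big\}.$$

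The maximand is strongly concave with condition number at most three, so projected gradient steps approximate $g$ in polynomial time. The maximizer is $\nabla g(x)\in Q$, and it is 2-Lipschitz in $x$. For $y=\nabla g(x)$, optimality gives

$$\operatorname{dist}(-\nabla\varphi(y),N_Q(y))\le2L\|x-y\|.\tag{3.3}$$

**Lemma 3.2.** *For small $\rho$ there is an admissible $F$ on three blocks of type 2 such that, at each $\rho^3$-critical point, some pair $i<j$ gives a vector $x=(v_i,v_j)/\rho$ with $\|x-\nabla g(x)\|=O(\rho^2)$.*

*Proof.* For each $\sigma\in\{\pm1\}^3$, fix a pair $i<j$ with $\sigma_i=\sigma_j$. Using this pair in the corresponding summand, let

$$F=u_1+u_2+u_3+\rho^2\sum_\sigma\sigma_i\big(g(v_i/\rho,v_j/\rho)-g(0)\big)\prod_{l=1}^3s(2\sigma_lu_l).$$

As $\nabla g$ is bounded, the last term is $O(\rho)$ in $C^1$. Hence all $v_l,w_l$ are $O(\rho)$ at a $\rho^3$-critical point. Near that point only the summand with $\sigma_l=\operatorname{sign}u_l$ is present, and its cutoffs equal one. In local coordinates,

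$$\partial_{(v_i,v_j)}F=\sigma_i\rho\,(\nabla g(x)-x)+O(\rho^3),$$

which proves the assertion. □

### 3.2. Approximation by arithmetic circuits

We first record a stability property. Consider a circuit with $K$ operations, each with at most two arguments, whose values lie in $[-M,M]$ with $M\ge1$. Suppose the gradient of each operation, and the Lipschitz constant of that gradient, are at most $M$ on $[-2M,2M]^2$. Perturb each operation there by at most $\eta$ in $C^1$.

By induction, the exact gradients are at most $(CM)^K$. For small $\eta$, the values change by at most $(CM)^K\eta$ and the gradients by at most $(CM)^{3K}\eta$. Thus, for moderate $M$ and polynomial $K$,

$$\text{the output changes by }\lesssim\eta\text{ in }C^1.\tag{3.4}$$

**Lemma 3.3.** *Given an admissible $F$ and $\epsilon>0$, one can construct in polynomial time a circuit that approximates $F$ within $\epsilon$ in $C^1([-1,1]^k)$. All its values on this cube are moderate, and its operations are $\xi=a+b\xi'+c\xi''$ with rational $a,b,c$, and $\xi=(\xi')^2$.*

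*Proof.* Products are obtained from squares by polarization. We first allow the operation $r$ as well.

Let $\beta$ be the quadratic B-spline supported on $[-\frac32,\frac32]$, which is a linear combination of translates of $r$. For a small mesh $h$, a Boolean circuit computes from $j\in\mathbb Z^k$ a number $f_j$ within $h^2$ of $F(hj)$. Since these splines reproduce affine functions,

$$F_h(x)=\sum_jf_j\prod_l\beta(x_l/h-j_l)$$

satisfies $\|F_h-F\|_{C^1}\lesssim h$. We compute $F_h$ exactly, treating the $8^k$ residue classes of $j$ modulo 8 separately.

Successive comparisons with $s(32\,\cdot)$ extract the bits of the integer part of a number in a moderate range. They are exact when the fractional part is at least $1/32$, and they always lie in $[0,1]$. For $t=x_l/h$ and a residue $q$, use this procedure to evaluate

$$\hat\jmath=q+8\lfloor(t-q+4)/8\rfloor,\qquad\tilde\jmath=q+8\lfloor(t-q+3)/8\rfloor.$$

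At least one of the two evaluations is exact. Let $\omega$, built from $s$, equal one on $[-\frac32,\frac32]$ and vanish outside $[-3,3]$.

If $|t-j|\le\frac32$ for some $j\equiv q\pmod 8$, both evaluations return $j$, and $\beta(t-\hat\jmath)\omega(t-\tilde\jmath)=\beta(t-j)$. Otherwise this product is zero. Indeed, the first factor vanishes if $\hat\jmath$ is exact, and the second vanishes if it is not.

Feed the extracted bits into the circuit for $f_j$, using $1-a$ and $ab$ as Boolean operations. These values stay in $[0,1]$, and the result is exact whenever its weight is nonzero. Summing over the classes gives $F_h$.

It remains to remove $r$. Let $\vartheta_K$ be the $K$-fold iterate of $\vartheta$. It is odd, and it is increasing and concave on $[0,1]$. We have $\vartheta(t)\ge11t/8$ on $[0,\frac12]$ and $1-\vartheta(t)\le\frac34(1-t)$ on $[\frac12,1]$. Hence $K=O(\log(1/\eta))$ gives $1-\vartheta_K\le\eta^2$ on $[\eta/2,1]$.

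Concavity then gives $\vartheta_K'\le2\eta$ on $[\eta,1]$ and $t\vartheta_K'(t)\le1$ on $[0,1]$. Therefore $t^2(1+\vartheta_K(t))/2$ is within $O(\eta)$ of $r$ in $C^1([-1,1])$, and its intermediate values are bounded. Rescale this approximation and apply (3.4). □

### 3.3. Gates on spheres

A *network* over $\Omega$ consists of new blocks $y_1,\dots,y_K$ and polynomials $E_k(x,y_1,\dots,y_k)$. For each $\sigma\in\{\pm\}^K$, its *ideal values* $Y_k^\sigma(x)$ are defined recursively, and we require three properties:

(a) $E_k(x,Y_1^\sigma(x),\dots,Y_{k-1}^\sigma(x),\cdot)$ is simple, and $Y_k^\sigma(x)$ is its critical point with label $\sigma_k$;

(b) the gradient of $E_k$ with respect to all blocks vanishes at $\iota_\sigma(x):=(x,Y^\sigma(x))$;

(c) $Y^\sigma$ has moderate first derivatives.

**Lemma 3.4.** *For a network and a suitable small $\gamma$, the polynomial $E=\sum_k\gamma^kE_k$ satisfies the hypotheses of Lemma 2.1, with $x$ the first component of $X=(x,y)$.*

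*Proof.* Only (2.1) needs proof. Choose the signs successively to minimize $e_k=\|y_k-Y_k^\sigma(x)\|$. Put $e=\sum_ke_k$ and $g_k=\|\operatorname{grad}_{y_k}E_k(X)\|$. By (a) and Lipschitz continuity, for a moderate $M$,

$$e_k\le M(g_k+e_1+\dots+e_{k-1}),\qquad\text{so}\qquad e\le(1+M)^K\sum_kg_k.$$

By (b), we may also assume $\|\operatorname{grad}E_l(X)\|\le Me$ for every $l$. Since $E_l$ does not involve $y_k$ for $l<k$,

$$g_k\le\gamma^{-K}\|\operatorname{grad}E(X)\|+\gamma KMe.$$

Choose $\gamma$ with $\gamma K^2M(1+M)^K\le\frac12$. Then $\gamma^{-K}$ is moderate, and (2.1) follows. □

**Proposition 3.1.** *Given an admissible $F$ on $\Omega$ and $\epsilon>0$, one can construct in polynomial time $\epsilon'>0$ and a polynomial $P$ of degree at most 13, on $\Omega$ and new blocks of type 2, such that the $\Omega$-component of each $\epsilon'$-critical point of $P$ is $\epsilon$-critical for $F$.*

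*Proof.* For a real parameter $z$, consider the gate

$$\mathcal E(u,v,w;z)=(1-z^2)u+2zv-z^2\vartheta(u+zv).\tag{3.5}$$

It equals $u$ at $z=0$, so it is simple for $|z|\le z_0$, where $z_0\le\frac12$ is a fixed positive rational. Consider the points

$$(u,v,w)=\pm\frac{(1-z^2,\ 2z,\ 0)}{1+z^2}.\tag{3.6}$$

The function $(1-z^2)u+2zv$ is critical there, with values $\pm(1+z^2)$. Also $u+zv=\pm1$, $\vartheta(\pm1)=\pm1$ and $\vartheta'(\pm1)=0$. Hence (3.6) are the two critical points of $\mathcal E$, and the critical values are $\pm1$ for every $z$. In particular, $\partial_z\mathcal E=0$ at both points.

For $z=\eta\xi$, both points give

$$\frac{uv}{2\eta}=\frac{\xi(1-\eta^2\xi^2)}{(1+\eta^2\xi^2)^2},\qquad\frac{v^2}{4\eta^2}=\frac{\xi^2}{(1+\eta^2\xi^2)^2}.\tag{3.7}$$

On a moderate interval, these differ from $\xi$ and $\xi^2$ by $\lesssim\eta^2$ in $C^1$.

Take the circuit of Lemma 3.3, and introduce one gate for each input and each operation. Let its parameter $z$ be $\eta$ times that input or operation, with earlier values and their squares replaced by the left sides of (3.7). Then $z$ has degree at most two, so (3.5) has degree at most 13. Let $H=uv/(2\eta)$ for the output gate.

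By (3.4), for small $\eta$ all ideal parameters satisfy $|z|\le z_0$, and $H\circ\iota_\sigma$ is as close to $F$ in $C^1$ as required, for every $\sigma$. Properties (a) and (b) were shown above, and (c) follows from the chain rule. Lemmas 3.4 and 2.1 give the assertion with $P=E+\delta H$ and $\epsilon'=\delta^2$. □

**Proposition 3.2.** *Given this $P$ and $\epsilon>0$, one can construct in polynomial time a cubic polynomial $P_3$ and $\epsilon'>0$ with the following properties.*

(i) *In the flexible mode, the new blocks have type 5. The old blocks of an $\epsilon'$-critical point of $P_3$ form an $\epsilon$-critical point of $P$.*

(ii) *In the circle mode, the new blocks are circles. The same conclusion holds after each old block is squared as a complex number.*

*Each monomial of $P_3$ involves at most two new blocks and one old block.*

*Proof.* (i) Identify an old block with the unit quaternion $\zeta=u+v\mathbf i+w\mathbf j$, so that $u=\operatorname{Re}\zeta$ and $v=\operatorname{Re}(-\mathbf i\zeta)$. The polynomial $P$ does not involve $w$. By the identity

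$$2\operatorname{Re}b\,\operatorname{Re}a=\operatorname{Re}(ba)+\operatorname{Re}(b\bar a),$$

$P$ is a constant plus a linear combination of polynomially many terms $\operatorname{Re}(a_1\cdots a_q)$ with $q\le13$. Each $a_l$ is a unit quaternion depending linearly on one block.

For each term, add blocks $y_l=(\alpha_l,b_l,\alpha_l')\in\mathbb R\times\mathbb H\times\mathbb R$, $l=1,\dots,q$. With $(\alpha_0,b_0)=(\frac35,\frac45)$, put

$$E_l=\alpha_l\alpha_{l-1}+\operatorname{Re}(\bar b_l\,b_{l-1}a_l).$$

The ideal values are $\pm(\frac35,\frac45a_1\cdots a_l,0)$. At an ideal predecessor, $E_l$ is linear in $y_l$ with a unit coefficient vector, which gives (a). We have $|E_l|\le1$ everywhere, with equality at ideal values, which gives (b). Property (c) is clear.

For either sign, $\frac{25}{12}\alpha_q\operatorname{Re}b_q=\operatorname{Re}(a_1\cdots a_q)$. The corresponding linear combination is a quadratic $H$ with $H\circ\iota_\sigma=P$. Apply Lemmas 3.4 and 2.1.

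(ii) Now the old blocks are unit complex numbers $\zeta_i$. Write $P$ as a constant plus terms $\operatorname{Re}(c\,a_1\cdots a_q)$, with $c\in\mathbb Q[\mathbf i]$ and each $a_l$ equal to some $\zeta_i$ or $\bar\zeta_i$. Use circles $b_l$, with $b_0=1$ and $E_l=\operatorname{Re}(\bar b_lb_{l-1}a_l)$, and the outputs $\operatorname{Re}(c\,b_q^2)$. The same argument applies, and $H\circ\iota_\sigma=P(\zeta_1^2,\zeta_2^2,\dots)$. The gradient of this function has twice the norm of $\operatorname{grad}P$ at the squared point. □

### 3.4. From cubic polynomials to correlation matrices

The next lemma produces a cube with the same coefficient at the maximum and at the minimum of an auxiliary sphere.

**Lemma 3.5.** *There are real algebraic constants $v_0,c_1$ and $\kappa,c_3>0$ with the following property. Let $z$ range over a sphere $\|z\|^2=\nu\le3$ in $\mathbb R^{d-2}$. Let $\ell$ be a unit vector, $L=\langle\ell,z\rangle$ and $\tau=\pm1$. For small $\eta$, the function*

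$$\Gamma^\tau=\tau u(2+v)+\eta Lv+\eta\sqrt\kappa\,\langle z-L\ell,w\rangle\tag{3.8}$$

*of $(u,v,w)\in S^{d-1}\subset\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ is simple. Both critical values have the form*

$$\mathrm{const}+(\eta v_0+\eta^3c_1\nu)L+\eta^3c_3L^3+O(\eta^4),\tag{3.9}$$

*where the remainder is measured in $C^1$ as a function of $z$.*

*Proof.* Replacing $u$ by $-u$, we may assume $\tau=1$. The critical points of $u(2+v)+av+\langle h,w\rangle$ satisfy

$$2+v=\lambda u,\qquad u+a=\lambda v,\qquad h=\lambda w.$$

The first equation shows that $\lambda\ne0$ and $u\ne0$. For $h=0$ we therefore get $w=0$ and

$$\lambda=\frac{2+v}{u},\qquad a=\frac{2v^2+2v-1}{u}.\tag{3.10}$$

At $a=0$ there are exactly two critical points, given by $v=v_0=(\sqrt3-1)/2$ and $u=\pm\sqrt{1-v_0^2}$. They are nondegenerate because $\lambda\neq0$ and $da/dv\ne0$. This proves simplicity.

By rotational symmetry in $w$, the maximum is an analytic function $W(a,b)$ of $a$ and $b=\|h\|^2$ near zero. It satisfies $W_a=v$ and $W_b=1/(2\lambda)$. Let primes denote derivatives in $a$ along the maximizer, and evaluate all quantities at $a=b=0$. Using $v/u^2=1/(2+v)$, we obtain from (3.10)

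$$v'=\frac u{2+4v},\qquad v''=-(v')^2\Big(\frac4{2+4v}+\frac2{2+v}\Big),\qquad\frac{\lambda'}\lambda=\frac{2v'}{2+v}.$$

In (3.8), $a=\eta L$ and $b=\kappa\eta^2(\nu-L^2)$. The coefficient of $\eta^2$ in $W$ is

$$\frac{v'}2L^2+\frac{\kappa(\nu-L^2)}{2\lambda}.$$

It is constant for $\kappa=\lambda v'>0$. With this choice, the coefficient of $\eta^3$ is $c_1\nu L+c_3L^3$, where $c_1=-v'\lambda'/(2\lambda)$ and

$$c_3=\frac{v''}6+\frac{v'\lambda'}{2\lambda}=\frac23(v')^2\Big(\frac1{2+v_0}-\frac1{2+4v_0}\Big)>0.$$

The substitution $(u,v,w)\mapsto(-u,v,-w)$ shows that the minimum is $-W(-a,b)$. Thus the odd powers of $\eta$ have the same coefficients in both critical values, while the even powers change sign. This gives (3.9). □

**Proposition 3.3.** *Let $d\ge8$ be even in the circle mode, and let $d\ge20$ in the flexible mode. Given $P_3$ and $\epsilon>0$, one can construct in polynomial time a rational symmetric matrix $A$ with zero diagonal blocks, a tolerance $\epsilon'>0$ and linear maps $\Pi_i$ of norm at most $\sqrt d$, such that the following hold.*

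(i) *All blocks have size $d$, except that the circle of Lemma 3.1 keeps size two in the flexible mode.*

(ii) *If $X$ is $\epsilon'$-critical for $X^\top AX$, then $(\Pi_iX_i)_i$ is within $\epsilon$ of $x$ or $-x$, where $x$ is an $\epsilon$-critical point of $P_3$ for some choice of the flexible blocks. Here $i$ runs over the blocks of $P_3$.*

*Proof.* We proceed in three parts.

Part (I). We lower the degree to two. Regard each nonconstant monomial as a product of three factors, each a coordinate or the constant 1. The identity

$$24abc=\sum_{\sigma_1,\sigma_2=\pm1}\sigma_1\sigma_2(a+\sigma_1b+\sigma_2c)^3$$

gives $P_3=\mathrm{const}+\sum_j\mu_jL_j^3$, with $\mu_j\ne0$, $L_j=\langle\ell_j,z_j\rangle$ and $\|\ell_j\|=1$. Here $z_j$ lists the distinct blocks containing the factors, with the constant 1 counted as a block. Hence $\nu_j=\|z_j\|^2\le3$ is constant.

The vector $z_j$ has at most 6 entries in the circle mode and at most 15 in the flexible mode. We pad it with zeros to length $d-2$. With one new block of size $d$ for each $j$, set

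$$G^\tau=\sum_j\frac{\mu_j}{c_3\eta^3}\Big(\Gamma_j^{\tau_j}-(\eta v_0+\eta^3c_1\nu_j)L_j\Big).$$

Replace each $\Gamma_j^{\tau_j}$ by either of its critical values. By (3.9), the gradient of the result differs from $\operatorname{grad}P_3$ by $\lesssim\eta$. Fix $\eta$ small. Lemma 2.2 then gives $\epsilon_1$ such that, for every $\tau$, each $\epsilon_1$-critical point of $G^\tau$ yields an $\epsilon$-critical point of $P_3$.

Drop the constant term of $G^\tau$ and multiply its linear terms by a new block $x_0\in\{\pm1\}$. The result is a quadratic form $\widetilde G^\tau$. Since it is even, the case $x_0=-1$ reduces to $x_0=1$ by changing all signs.

Part (II). We equalize the sizes. Replace each block that must be enlarged by $X_i\in S^{d-1}$, and split the coordinates of $X_i$ into groups $X_i^{(1)},X_i^{(2)},\dots$ of the following sizes:

| Block | Group sizes |
|---|---|
| $x_0$ | 1 |
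| circle, in the circle mode | 2 |
| type 2, in the flexible mode | 2 or 3 |
| type 5 | 5 or 6 |

This is possible because $d$ is even in the circle mode, and every integer $d\ge20$ is a sum of fives and sixes. Let $\Pi_iX_i$ be the sum of the groups, padded with a final zero where needed. On unchanged blocks let $\Pi_i=I$.

Put $E_i=\sum_kk\|X_i^{(k)}\|^2$. Its critical set is the union of the unit spheres of the groups. Distinct eigenvalues differ by at least one, so the distance to this set is at most $2\|\operatorname{grad}E_i\|$. On each of these spheres, $\Pi_i$ is an isometry onto a permitted version of the original block. Lemma 2.1 therefore applies to

$$\sum_i\tau_i'E_i+\delta\,\widetilde G^\tau(\Pi X),\tag{3.11}$$

uniformly in the signs $\tau,\tau'$. For small $\delta$, every $\delta^2$-critical point of (3.11) has the property in (ii).

Part (III). We remove the diagonal blocks. In (3.11), products of coordinates from the same block occur only in the terms $\tau_i'E_i$ and in multiples of $\tau_ju_j(2\Pi_0X_0+v_j)$. Each such term has the form $\pm\langle X_i,MX\rangle$ for a linear map $M$, and Parts (I) and (II) hold for either sign.

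Replace each of these terms by

$$\theta^{-1}\langle Y,\ X_i+\theta MX\rangle,$$

where $Y$ is a new block of size $d$, one for each term. For small $\theta$ the inner product is simple in $Y$, and the critical values of the new term are

$$\pm\theta^{-1}\|X_i+\theta MX\|=\pm\big(\theta^{-1}+\langle X_i,MX\rangle\big)+R,\qquad\|R\|_{C^1}\lesssim\theta.$$

Fix $\theta$ small and apply Lemma 2.2. For a small tolerance, an approximate critical point of the new form yields a $\delta^2$-critical point of (3.11) for some signs.

Every monomial now couples two different blocks. The irrational coefficients involve only finitely many fixed algebraic numbers. Rounding them far below the tolerance, and halving the tolerance, gives $A$ and $\epsilon'$. □

## 4. Complexity Analysis

### 4.1. Hardness and completeness

**Proposition 4.1.** MCCA *belongs to PLS.*

*Proof.* The direction $V=V(x)$ solves a convex quadratic program, so it is computable in polynomial time. Its optimality condition gives

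$$-2\langle\Sigma x,V\rangle+\Upsilon(\|x+V\|_1-\|x\|_1)\le-\|V\|^2.$$

Normalizing the blocks of $x+\alpha V$ moves that point by at most $\alpha^2\|V\|^2$. Hence, for a small $\alpha$ independent of $x$, the normalized point lowers $\psi$ by at least $\alpha\|V\|^2/2$.

If $\|V\|>\epsilon$, round this point to a rational feasible point of a fixed polynomial bit length, keeping a decrease of at least $\alpha\epsilon^2/4$. Declare the result to be the neighbor of $x$. The integer cost $\lfloor4\psi/(\alpha\epsilon^2)\rfloor$ then decreases strictly, so every local optimum solves MCCA. □

We can now prove the main result.

**Theorem 4.1.** *The following statements hold even when $\Upsilon=0$ and $\|\Sigma-I\|\le\frac12$.*

(i) *For each even $d\ge8$,* MCCA *with $n_1=\dots=n_m=d$ is PLS-complete.*

(ii) *For each odd $d\ge21$,* MCCA *with $n_1=\dots=n_m=d$ is CLS-hard.*

(iii) *For each odd $d\ge21$,* MCCA *with $n_1=2$ and $n_2=\dots=n_m=d$ is PLS-complete.*

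*Proof.* For (i) and (iii), start from the function $F$ of Lemma 3.1. For (ii), start from that of Lemma 3.2. Apply Propositions 3.1–3.3, in the circle mode for (i) and in the flexible mode otherwise.

Put $\Sigma=I+\alpha A$, where $\alpha>0$ is small enough that $\|\alpha A\|\le\frac12$. Then $\Sigma\succ0$, $\Sigma_{ii}=I$ and $V(X)=\alpha\operatorname{grad}(X^\top AX)$. A solution of MCCA with tolerance $\alpha\epsilon'$ is therefore $\epsilon'$-critical for $X^\top AX$.

Apply the maps $\Pi_i$, try both global signs, and square the blocks in the circle mode. One of the candidates approximates a point covered by Lemma 3.1 or Lemma 3.2. The error can be made any prescribed small number.

In cases (i) and (iii), the approximate value of $t$ identifies a solution $p$ of ITER, which can be checked directly. Membership follows from Proposition 4.1.

In case (ii), we obtain $x$ with $\|x-\nabla g(x)\|=O(\rho^2)$. Compute a rational $y\in Q$ within $\rho^2$ of $\nabla g(x)$, and let $y^+$ be the projection of $y-\nabla\varphi(y)/L$ onto $Q$. By (3.3), $\|y^+-y\|=O(\rho^2)$. Hence

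$$\operatorname{dist}(-\nabla\varphi(y^+),N_Q(y^+))\le2L\|y^+-y\|=O(L\rho^2).$$

For small $\rho$, this solves the instance of Proposition 2.1(ii). □

The next theorem shows that even a coarse approximation of a stationary point is hard to obtain.

**Theorem 4.2.** *Fix an even $d\ge8$. Given a rational $\Sigma\succ0$ with diagonal blocks $I_d$, it is PLS-hard to find a vector within Euclidean distance one of some solution $x$ of* (1.2).

*Proof.* We modify the reduction in Theorem 4.1(i). Put $t_p=3+3Np$. For each bit position $b$, define $g_b(t)$ on round $p$ as the $b$-th bit of $p$ times $s(t-t_p)-s(t-t_p-2)$, and let $g_b=0$ on $[0,3]$. With the radial cutoff of Lemma 3.1, $g_b$ is admissible. It equals the $b$-th bit of $p$ throughout the second stage of round $p$.

Enlarge the network of Proposition 3.1 so that it also produces a quadratic output $\xi_b$ whose ideal value is within $1/10$ of $g_b$. For each $b$, append $R$ gates (3.5) with parameter $z=z_0\xi_b/2$. The polynomial $H$ is unchanged, and the enlarged system is still a network. In a deletion stage, (3.6) shows that these gates have ideal values

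$$|v|\le0.1z_0\quad\text{if the bit is }0,\qquad|v|\ge0.8z_0\quad\text{if the bit is }1.$$

An exact solution $X$ of (1.2) meets every tolerance. By Lemma 2.1 and Propositions 3.2 and 3.3, the values decoded from $X$ are within $0.1z_0$ of these ideal values, for one solution $p$ of ITER.

Decoding applies $\Pi_i$ and squares, block by block, so the global sign is irrelevant. On the unit neighborhood of the feasible set, this map has a Lipschitz constant depending only on $d$. If $\|\widehat X-X\|\le1$, thresholding at $0.45z_0$ thus misreads at most $C/z_0^2$ gates. Choose $R>2C/z_0^2$. A majority vote recovers every bit of $p$. □

**Remark 4.1.** The directions for the weights $\Upsilon$ and $0$ differ by at most $\Upsilon\sqrt n$. Hence Theorem 4.1 also holds for instances with a small positive $\Upsilon$.

**Remark 4.2.** Allowing infeasible output does not help. For $\Upsilon=0$, suppose the subproblem of [19] has a solution of norm at most $\epsilon$, with a metric of moderate norm. Its optimality conditions show that (1.2) holds with residual $\lesssim\epsilon$, and normalization preserves such a bound. Consequently, unless every PLS problem is solvable in polynomial time, no variant of SQP-PG with metrics of moderate norm has running time polynomial in the input length and $\log(1/\epsilon)$ on all instances of (1.1).

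### 4.2. Views of odd size

Goldberg and Hollender [9] place the hairy ball problem on a single even-dimensional sphere in PPAD. For a product of spheres, a homotopy has $2^m$ starting points. The following proof uses the fact that all of them have the same orientation.

**Theorem 4.3.** MCCA *with $\Upsilon=0$ and all $n_i$ odd belongs to PLS $\cap$ PPADS. In particular, it is not PLS-hard unless PLS $\subseteq$ PPADS.*

*Proof.* Let $e_i$ be the first coordinate vector of $\mathbb R^{n_i}$. For $t\in[0,1]$, define $\Theta_t:\mathbb R^{n+m}\to\mathbb R^{n+m}$ blockwise by

$$\Theta_t(x,\lambda)_i=\Big(\lambda_ix_i-t(\Sigma x)_i-(1-t)e_i,\ \ \tfrac12(1-\|x_i\|^2)\Big).$$

All points with $\|\Theta_t\|\le\frac14$ lie in the interior of a box $D$ of moderate size.

The zeros of $\Theta_0$ are $(x_i,\lambda_i)=\sigma_i(e_i,1)$ with $\sigma_i=\pm1$, and every approximate zero is close to one of them. At these zeros the Jacobian is block diagonal with a bounded inverse. Its blocks have determinants

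$$\det\begin{pmatrix}\lambda_iI&x_i\\-x_i^\top&0\end{pmatrix}=\sigma_i^{\,n_i-1}=1.\tag{4.1}$$

Take the Kuhn triangulation of $D\times[0,1]$ with small mesh $h$, and let $\Theta^h$ be the piecewise linear interpolant. On each simplex its values and derivatives differ from those of $\Theta$ by $\lesssim h$.

Choose a bottom facet containing the zero with all $\sigma_i=1$. Let $q$ be the value of $\Theta^h$ at its barycenter, so that $\|q\|\lesssim h$. Perturb $q$ lexicographically.

By the standard piecewise linear construction [6], $(\Theta^h)^{-1}(q)$ consists of disjoint oriented paths and cycles, and the paths end on the boundary. At a bottom facet, the sign of the Jacobian determinant determines whether the path enters or leaves. The preceding and following facets along a path are computable in polynomial time by linear algebra. We orient the paths so that a positive determinant means entering.

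No path meets the side boundary. For small $h$, (4.1) shows that every bottom endpoint is a source, and the chosen facet is a known source. Hence every sink lies at $t=1$ and gives $\|\Theta_1(x,\lambda)\|\lesssim h$. Normalizing and rounding $x$ solves MCCA. This proves membership in PPADS, and Proposition 4.1 completes the proof. □

## 5. Conclusion and Future Work

For whitened MCCA with binary input and an unrestricted number of views, computing an arbitrary approximate stationary point is PLS-complete. This already holds for a smooth objective and views of any fixed even size $d\ge8$. For the smooth problem with odd sizes, an orientation argument gives membership in PPADS, while CLS-hardness persists for $d\ge21$.

Three questions remain open. First, the reduction does not cover small views, in particular sizes two and three. Second, for odd sizes there is a gap between CLS-hardness and membership in PLS $\cap$ PPADS. Third, our correlations span exponentially many orders of magnitude in ratio, with polynomial bit length, and it would be interesting to know whether hardness survives when they are written in unary.
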